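# THE PRICE OF RANDOMIZATION IN WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION: SHARP EXCESS RISK OF THE EMPIRICAL EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Game-theoretic methods for Wasserstein distributionally robust optimization (DRO) handle non-convex losses by searching over distributions on models. We determine, up to universal constants, the worst-case expected excess risk of the resulting empirical equilibrium. Losses take values in $[0,1]$ and are 1-Lipschitz in a parameter from the unit ball of $\mathbb R^d$ and in a data point from the unit ball of $\mathbb R^m$. We assume $n\ge100$ samples, $3\le d\le n$, $m\ge2\log_2n$ and radius $r\le1/32$. The rate is $\sqrt{d/n}+\min\{r,\sqrt{rmd/n}\}$ when $d\ge\log_2n$ and $\sqrt{d/n}+\min\{r,n^{-1/d}\}$ when $m\ge n$, and one formula covers the whole range. The lower bound holds for every sufficiently accurate solution, on $n$-dependent instances where training a deterministic model achieves $O(\sqrt{d/n})$. The upper bound holds for all approximate solutions, up to a term linear in their accuracy, regardless of how many models they mix.

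## 1 INTRODUCTION

Wasserstein DRO chooses a model whose risk is small under every distribution within transport distance $r$ of the data distribution $P$. If the loss is non-convex, the game between learner and adversary may have no equilibrium in deterministic models. A remedy is to let the learner choose a distribution $\pi$ over models and solve

$$\min_{\pi}\ \sup_{Q:W(Q,P)\le r}\ \mathbb E_{\omega\sim\pi,\,z\sim Q}\,l(\omega,z).\tag{1}$$

Randomization convexifies the problem and can lower its value (Delage & Saif, 2022; Meunier et al., 2021). It underlies the three-player framework of Anonymous (n.d.), which seeks an equilibrium of (1) after replacing $P$ by an empirical distribution.

The statistical cost of this step is less well understood. Ordinary risk is linear in $\pi$, so mixing does not affect uniform convergence. Worst-case risk is only convex in $\pi$. For deterministic Lipschitz models with $d$ parameters, Lee & Raginsky (2018) give excess risk $O(\sqrt{d/n})$. For mixtures, Theorem 3 of Anonymous (n.d.) states the bound $3\mu+\tilde O(1/\sqrt n)$ at optimization accuracy $\mu$. However, its proof (Lemma C.1 there) hides a factor $\sqrt T$, where $T$ is the number of mixed models. The prescribed $T$ is at least of order $\mu^{-4}$, so the guarantee becomes vacuous as the game is solved accurately. Bounds independent of $T$ are known when each input has finitely many corruptions (Feige et al., 2015; Attias et al., 2022). Lower bounds on adversarial Rademacher complexity (Yin et al., 2019) concern uniform convergence and do not show that minimizers overfit.

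In this paper, we identify what should replace the factor $\sqrt T$. It is a function of the radius and of both dimensions, and it can be polynomially large in $n$.

The closest techniques come from stochastic convex optimization, where empirical minimizers can overfit (Shalev-Shwartz et al., 2009). Our lower bound uses the code-based function of Feldman (2016) and a polyhedral version of the link function with which Burla & Livni (2026) make all minimizers fail. Schliserman & Koren (2024) used many copies of Feldman's function to show that some minimizer fails in vector-valued prediction. We must fit such copies into mixtures of a $d$-parameter family while respecting a transport budget. Our upper bound starts from the Bregman decomposition of Carmon et al. (2024). Their bound grows with the dimension of the decision set, which is infinite here. For bounded Lipschitz losses and the parameter range (3) below, our contributions are as follows:

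- We construct instances on which every solution of accuracy $cn^{-4}$ has expected excess risk $\Omega(\sqrt{d/n}+\Psi)$, with $\Psi$ defined in (4). At a fixed radius and $d\ge\log_2n$, this is $\min\{1,\sqrt{md/n}\}$: the two dimensions multiply.
- We show that the loss comes from randomization. On the same instances the optimal model is deterministic, and deterministic DRO has excess risk $O(\sqrt{d/n})$.
- We prove a matching upper bound that is independent of $T$ and loses no logarithmic factor.

Section 2 fixes the setting. Section 3 gives the construction, an approximation lemma and the risk bounds, and Section 4 discusses limitations. The appendix contains the proofs.

## 2 PROBLEM SETUP

Let $\Omega\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^m$ be the closed unit balls of the Euclidean norm $|\cdot|$, and let $W$ be the 1-Wasserstein distance on $\mathcal Z$. A loss $l:\Omega\times\mathcal Z\to[0,1]$ is *admissible* if it is 1-Lipschitz in each argument. Let $\Delta$ be the set of distributions on $\Omega$, called stochastic models. Point masses are deterministic models. Define

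$$f_\pi(z)=\int l(\omega,z)\,\pi(d\omega),\qquad \mathcal R_P(\pi)=\sup_{Q:W(Q,P)\le r}\mathbb E_Qf_\pi,\qquad \mathcal E_P(\pi)=\mathcal R_P(\pi)-\min_\Delta\mathcal R_P.$$

Given the empirical distribution $P_n$ of $n$ independent draws from $P$, the set of *$\mu$-solutions* is

$$\Delta_\mu=\{\pi\in\Delta:\ \mathcal R_{P_n}(\pi)\le\min_\Delta\mathcal R_{P_n}+\mu\}.\tag{2}$$

The learner's equilibrium strategies form $\Delta_0$. With the parameters of Theorem 3 of Anonymous (n.d.), a $\mu$-approximate equilibrium of the three-player game yields a $3\mu$-solution. This is the calculation in Appendix C.2 there, which applies to any comparator.

Throughout, $c$ and $C$ denote positive universal constants, and we assume

$$n\ge100,\qquad 3\le d\le n,\qquad m\ge2\log_2n,\qquad 0<r\le1/32.\tag{3}$$

Put $k=\min\{n,(nr)^{d/(d-1)}\}$ and $\Lambda=1+\log_2\max\{1,rn^{1/d}\}$. The price of randomization will be

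$$\Psi=\kappa\cdot\min\{r,n^{-1/d}\},\qquad\text{where }\kappa=\min\Big\{1,\sqrt{md\Lambda/k}\Big\}.\tag{4}$$

We also write $h=k^{-1/d}$ and $\bar r=\max\{r,h\}$. Checking the cases $r\ge n^{-1/d}$ and $r<n^{-1/d}$ gives

$$\bar rk/n=r,\qquad \Psi=\kappa hk/n=\kappa hr/\bar r,\qquad \Lambda=\log_2(2\bar r/h).\tag{5}$$

Thus $k$ is the number of sample points that the adversary can afford to move a distance $h$, and $h$ is the spacing of $k$ well-spread models in $\Omega$.

## 3 EXCESS RISK OF THE EMPIRICAL EQUILIBRIUM

We first build the hard games. We then show how to approximate stochastic models by small families, and finally derive the risk bounds.

### 3.1 GAME CONSTRUCTION

Our first lemma says that Wasserstein DRO over stochastic models can exactly reproduce a piecewise affine convex problem. The dimension $d$ limits the number of vertices of its domain, and $m$ limits the number of affine pieces.

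**Lemma 1.** *Let $Y$ be a finite subset of a Euclidean space whose convex hull $\mathcal C$ contains $0$. Let each of $\phi_1,\dots,\phi_K:\mathcal C\to[0,1]$ be a maximum of at most $J$ affine functions from $\mathcal C$ to $[-1,1]$. Suppose that $0<w\le1/64$, $0\le\rho\le1/32$ and*

$$|Y|\le(2w)^{-d},\qquad K<2^m,\qquad J\le\max\{1,(\rho/(2w))^m\}.$$

*Then there are an admissible loss, points $x_0,\dots,x_K\in\mathcal Z$ and an affine map $\pi\mapsto y_\pi$ from $\Delta$ onto $\mathcal C$ such that*

$$\mathcal R_{P'}(\pi)=\frac14+\frac r2+\frac w2\sum_{i=1}^KP'(x_i)\,\phi_i(y_\pi)\tag{6}$$

*for every distribution $P'$ on these points with $P'(x_0)\ge1/4$ and $\rho(1-P'(x_0))\le r$. Every point of $Y$ is the image of a deterministic model.*

Next we need a small convex problem whose minimizers do badly on every unseen point.

**Lemma 2.** *Let $2\le M\le n$. There are functions $F_1,\dots,F_M:\mathbb R^{13M}\to[0,\infty)$ and points $y^S\in[-1,1]^{13M}$, indexed by $S\subseteq[M]$, with the following properties.*

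*(a) Each $F_i$ is a maximum of at most $2^{4M}$ affine functions, whose constant terms are at most $4$ and whose coefficients are at most $4/M$ in absolute value.*

*(b) $F_i(y^{[M]})=1/(2n)$ for all $i$.*

*(c) Let $n_i\ge0$ be integers with $1\le\sum_in_i\le n$, and let $S=\{i:n_i>0\}$. Then $y^S$ minimizes $\sum_in_iF_i$ over $\mathbb R^{13M}$. Every $y$ whose value is within $1/(16nM)$ of the minimum has $F_i(y)\ge1/4$ for all $i\notin S$.*

The third lemma explains why the dimensions multiply. It places $Gd$ copies of this problem in one polytope. The scale is inflated only by $\sqrt G$, and the factor $d$ is paid for by multiplying the number of vertices by $2^d$, which $\Omega$ can accommodate.

**Lemma 3.** *For integers $G,p\ge1$ there is a set $Y\subset(\mathbb R^p)^{Gd}$ with $|Y|\le100Gp\,2^d$ whose convex hull contains $[-1,1]^{pGd}$, and such that every block $y_b\in\mathbb R^p$ of every $y\in Y$ has $\|y_b\|_1\le2p\sqrt G$.*

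### 3.2 APPROXIMATING STOCHASTIC MODELS

To exploit a small radius, we approximate the increments of $f_\pi$ and allow the error to grow with the distance transported. An error of slope $s$ can then be absorbed by raising the Lagrange multiplier, at a cost of order $sr$.

**Lemma 4.** *Let $l$ be admissible, let $i_0$ be the largest integer with $2^{i_0}\bar r\le r$, and let $s=C_1\kappa h/\bar r$ for a sufficiently large universal constant $C_1\ge1$. There are finite sets $\mathcal N_i$, $i\ge i_0$, of continuous functions on $\mathcal Z$ with*

$$\sum_{i\ge i_0}2^i\log|\mathcal N_i|\le Ck\tag{7}$$

*and the following property. For every $\pi\in\Delta$ and $i\ge i_0$ there is a random $g\in\mathcal N_i$ such that, for each fixed $z$, with probability at least $1-C/n$,*

$$|(f_\pi-g)(z')-(f_\pi-g)(z)|\le s\,(2^i\bar r+|z'-z|)\quad\text{for all }z'\in\mathcal Z.\tag{8}$$

### 3.3 RISK BOUNDS

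Lemmas 1–3 give a lower bound that holds even if the solution is selected with knowledge of $P$.

**Theorem 1.** *For all $n,d,m,r$ satisfying (3), there are an admissible loss and a finitely supported $P$ such that $\mathcal R_P$ is minimized over $\Delta$ by a deterministic model and, for every $0\le\mu\le cn^{-4}$,*

$$\mathbb E\min_{\pi\in\Delta_\mu}\mathcal E_P(\pi)\ge c\big(\sqrt{d/n}+\Psi\big).$$

Lemma 4 gives the converse.

**Theorem 2.** *Assume (3). For every admissible loss, every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\mu\ge0$ and $\pi\in\Delta_\mu$ satisfy*

$$\mathcal E_P(\pi)\le12\mu+C\Big(\sqrt{d/n}+\Psi+\sqrt{\log(1/\delta)/n}\Big).$$

**Corollary 1.** *Under (3), the suprema over admissible $l$ and all $P$ of $\mathbb E\min_{\Delta_0}\mathcal E_P$ and of $\mathbb E\max_{\Delta_0}\mathcal E_P$ both equal $\sqrt{d/n}+\Psi$ up to universal constants. This rate is of order*

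$$\sqrt{\frac dn}+\min\Big\{r,\sqrt{\frac{rmd}{n}}\Big\}\ \text{ if }d\ge\log_2n,\qquad\qquad\sqrt{\frac dn}+\min\{r,n^{-1/d}\}\ \text{ if }m\ge n.$$

By the second case, approximate equilibria cannot satisfy a bound $3\mu+\tilde O(1/\sqrt n)$ whose constant depends only on $d$, the radius, the diameters, and the range and Lipschitz constants of the loss. In the other direction, (4) and (5) give $\Psi\le n^{-1/d}\sqrt{md\Lambda/n}$. The rate $O(\mu+\sqrt{d/n})$ therefore holds for every $T$ as soon as $m\Lambda\le n^{2/d}$. This covers any fixed $m$ and $d\ge3$ for large $n$, since (3) can be met by adding data coordinates that the loss ignores.

**Remark 1.** Theorem 2 of Lee & Raginsky (2018) implies that minimizing $\mathcal R_{P_n}$ over deterministic models comes within $O(\sqrt{d/n})$ of the best deterministic model in expectation. In Theorem 1 that model is optimal in all of $\Delta$. Allowing randomization on these instances thus leaves the optimal value unchanged and raises the excess risk to order $\sqrt{d/n}+\Psi$.

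**Remark 2.** Ordinary empirical risk minimization has $\mathbb E\,\mathcal E_P=O(\sqrt{d/n}+r)$, because $0\le\mathcal R_P(\pi)-\mathbb E_Pf_\pi\le r$. When $m\ge n$ and $r\le n^{-1/d}$, solving the randomized game exactly therefore has no better worst-case rate than ignoring the adversary.

## 4 CONCLUSION

For admissible losses in the range (3), we have determined the worst-case excess risk of the empirical equilibrium as a function of the sample size, the radius and both dimensions.

The lower bound concerns accurate solutions of the empirical game, not all learning rules. Its instances depend on $n$, and their losses are Lipschitz but not smooth. At a coarser accuracy such as $\mu=n^{-1/2}$, it shows that some $\mu$-solutions overfit, but it does not say which solution a particular algorithm reaches. Analyzing those trajectories and finding the rate for smooth losses are natural next steps.

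## REFERENCES

Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *Journal of Machine Learning Research*, 23, 2022.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2), 2019.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 1999.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

E. Delage and A. Saif. The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, 34, 2022.

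U. Feige, Y. Mansour, and R. Schapire. Learning and inference in the presence of corrupted inputs. In *COLT*, 2015.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. In *NeurIPS*, 2018.

L. Meunier, M. Scetbon, R. Pinot, J. Atif, and Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. In *ICML*, 2021.

M. Schliserman and T. Koren. Complexity of vector-valued prediction: From linear models to stochastic convex optimization. arXiv:2412.04274, 2024.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

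R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.

## A PROOFS IN SECTION 3.1

### A.1 PROOF OF LEMMA 1

*Proof.* By comparing volumes, a ball of radius $R$ in $\mathbb R^q$ contains at least $(R/t)^q$ points at mutual distances at least $t$, with its center among them. We can therefore choose:

- $2w$-separated models $\omega_v\in\Omega$, one for each $v\in Y$;
- a $\frac14$-separated set $X=\{x_0=0,x_1,\dots,x_K\}$ of points of norm at most $\frac12$;
- for each $i\ge1$, $2w$-separated points $z_{i,a}$ within distance $\rho$ of $x_i$, one for each affine piece $a$ of $\phi_i$.

The open balls of radius $w$ around all the $z_{i,a}$ are disjoint. Those with index $i$ lie within $\rho+w\le3/64$ of $x_i$. Define

$$y(\omega)=\sum_{v\in Y}v\Big(1-\frac{|\omega-\omega_v|}{w}\Big)_+,\qquad y_\pi=\int y\,d\pi,$$

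$$l(\omega,z)=\frac14+\frac12\operatorname{dist}(z,X)+\frac12\sum_{i,a}a(y(\omega))\,(w-|z-z_{i,a}|)_+.$$

At most one term of each sum is nonzero. Hence $y(\omega)\in\mathcal C$ and $y(\omega_v)=v$, so $\pi\mapsto y_\pi$ maps onto $\mathcal C$. Each $a(y(\cdot))$ is $(2/w)$-Lipschitz, so $l$ is 1-Lipschitz in $\omega$. The last two terms of $l$ are each $\frac12$-Lipschitz in $z$, and $\frac14-\frac w2\le l\le\frac34+\frac w2$. Thus $l$ is admissible.

Put $\phi_0=0$. We claim that for all $i\ge0$ and all $z$,

$$f_\pi(z)\le\tfrac14+\tfrac12|z-x_i|+\tfrac w2\phi_i(y_\pi).$$

If $z$ lies in a ball with index $j\ne i$, this follows from $|z-x_i|-\operatorname{dist}(z,X)\ge\frac14-\frac6{64}>w$. Otherwise it follows from $\operatorname{dist}(z,X)\le|z-x_i|$ and $\phi_i\ge0$. Integrating against any coupling of cost at most $r$ proves "$\le$" in (6).

For equality, move each $x_i$, $i\ge1$, to a point $z_{i,a}$ with $a(y_\pi)=\phi_i(y_\pi)$. This costs at most $\rho(1-P'(x_0))\le r$. Spend the remaining budget by moving mass at most $8r\le\frac14$ from $x_0$ to a point of norm $\frac18$. That point lies in none of the balls and is at distance $\frac18$ from $X$. The claim holds with equality on the support of this coupling, whose cost is exactly $r$. □

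### A.2 PROOF OF LEMMA 2

*Proof.* Choose $c_S\in\{\pm1\}^{12M}$, $S\subseteq[M]$, with $\langle c_S,c_{S'}\rangle\le6M$ whenever $S\ne S'$. By Hoeffding's inequality, a random choice fails with probability at most $4^Me^{-3M/2}<1$.

Write $y=(u,v)\in\mathbb R^M\times\mathbb R^{12M}$ and $e_S(u)=\sum_{j\in S}(1-u_j)+\sum_{j\notin S}u_j$. Set $y^S=(\mathbf 1_S,c_S)$ and

$$F_i(u,v)=\max_{S\not\ni i}\Big(\frac{\langle c_S,v\rangle}{12M}-\frac12\Big)_++\frac1M\Big[|u_i-1|+\frac{\|u\|_1}{2n}+\max_S\Big(1-\frac{\langle c_S,v\rangle}{12M}-2e_S(u)\Big)_+\Big].$$

The first maximum is Feldman's function. The second is the link that ties the code $v$ to the record $u$ of the sample.

The number of affine pieces is at most $2^M\cdot2\cdot2^M\cdot2^{M+1}\le2^{4M}$. The other bounds in (a) can be read from the formula.

At $y^S$, the first maximum vanishes for $i\in S$ by the choice of the code. The second vanishes because $e_S(\mathbf 1_S)=0$ and $e_{S'}(\mathbf 1_S)\ge1$ for $S'\ne S$. This proves (b).

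For (c), let $\alpha=\sum_in_i/(2n)\in[\frac1{2n},\frac12]$. The terms of $\sum_in_iF_i$ outside the two maxima add up to $\frac1M\sum_j(n_j|u_j-1|+\alpha|u_j|)$. This exceeds its value at $\mathbf 1_S$ by at least $\|u-\mathbf 1_S\|_1/(2nM)$. Since $e_S(u)\le\|u-\mathbf 1_S\|_1$,

$$\begin{aligned}\sum_in_i\big(F_i(y)-F_i(y^S)\big)&\ge\frac{\|u-\mathbf 1_S\|_1}{2nM}+\frac1M\Big(1-\frac{\langle c_S,v\rangle}{12M}-2e_S(u)\Big)_+\\&\ge\frac1{4nM}\Big(1-\frac{\langle c_S,v\rangle}{12M}\Big)_+.\end{aligned}$$

So $y^S$ is a minimizer. If the left side is at most $1/(16nM)$, then $\langle c_S,v\rangle/(12M)\ge\frac34$, and hence $F_i(y)\ge\frac14$ for every $i\notin S$. □

### A.3 PROOF OF LEMMA 3

*Proof.* We first recall an embedding of the type introduced by Kashin (1977): there are $\theta_1,\dots,\theta_{100G}\in\{\pm1\}^G$ with

$$\frac1{100G}\sum_j|\langle\theta_j,t\rangle|\ge\frac{|t|}2\quad\text{for all }t\in\mathbb R^G.$$

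Indeed, for random signs and $|t|=1$, the mean of the left side is at least $1/\sqrt2$ (Szarek, 1976). By symmetrization and contraction, its largest shortfall from the mean over $|t|=1$ has expectation at most $2\sqrt{G/(100G)}=1/5$.

Let $Y$ consist of the tensors $2p\sqrt G\;\theta_j\otimes\xi\otimes\mathbf e_q\in\mathbb R^{G\times d\times p}$, where $j\le100G$, $\xi\in\{\pm1\}^d$ and $\mathbf e_q$ is a standard basis vector of $\mathbb R^p$. Blocks are indexed by the first two coordinates. The bounds on $|Y|$ and $\|y_b\|_1$ are immediate.

For a tensor $t$ with fibers $t_{\ell q}\in\mathbb R^G$, optimizing over $\xi$ and then averaging over $j$ and $q$ gives

$$\max_{y\in Y}\langle y,t\rangle=2p\sqrt G\max_{j,q}\sum_{\ell=1}^d|\langle\theta_j,t_{\ell q}\rangle|\ge\sqrt G\sum_{\ell,q}|t_{\ell q}|\ge\|t\|_1.$$

The support function of $Y$ thus dominates that of the cube. □

## B PROOFS IN SECTION 3.2

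### B.1 PROOF OF LEMMA 4

We apply Maurey's sampling method at every scale, as in entropy estimates for convex hulls (Carl et al., 1999). We use the following form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

**Proposition 1.** *Let $(X_t)$ be a separable process on a metric space with metric $\varrho$, diameter $b$ and covering numbers $N(\epsilon)$. If $\|X_t-X_{t'}\|_{\psi_2}\le\sigma\varrho(t,t')$ for all $t,t'$, then for every $x\ge0$, with probability at least $1-2e^{-x^2}$,*

$$\sup_{t,t'}|X_t-X_{t'}|\le C\sigma\Big(\int_0^b\sqrt{\log N(\epsilon)}\,d\epsilon+xb\Big).$$

*Proof of Lemma 4.* **Decomposition.** For $j\in\mathbb Z$ let $\epsilon_j=24h2^{-j}$, and let $j_0$ be the largest index with $\epsilon_{j_0}\ge1$. Put $\Omega_{j_0}=\{0\}$. For $j>j_0$ let $\Omega_j$ be a maximal $\epsilon_j$-separated subset of $\Omega$. Let $p_j$ be a measurable nearest-point map onto $\Omega_j$, and define

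$$g_{j,\omega}=l(p_j\omega,\cdot)-l(p_{j-1}\omega,\cdot),\qquad f_j=\int g_{j,\omega}\,\pi(d\omega).$$

Each $g_{j,\omega}$ is 2-Lipschitz and bounded by $3\epsilon_j$, and $f_\pi=l(0,\cdot)+\sum_{j>j_0}f_j$ uniformly.

By comparing volumes, $|\Omega_j|\le(3/\epsilon_j)^d$, and at most $4^d$ points of $\Omega_{j-1}$ lie within $3\epsilon_j$ of any given point. The number of distinct functions $g_{j,\omega}$ at level $j$ is therefore at most

$$(12/\epsilon_j)^d\le N_j:=(k/d)2^{jd}.$$

**Sampling.** Let $\beta_i=1$ for $i\ge0$ and $\beta_i=\frac14$ for $i<0$. Indices $i<0$ occur only when $\bar r=h$. Set

$$q_{ij}=1+|i|+|j|,\qquad t_{ij}=q_{ij}^6\,4^{-\beta_i(i+j)},\qquad T_{ij}=(k/d)\,t_{ij}.$$

Let $\hat f_{ij}$ be the average of $g_{j,\omega}$ over $\lfloor T_{ij}\rfloor$ independent draws $\omega\sim\pi$, or $0$ if $T_{ij}<1$. Put $g=l(0,\cdot)+\sum_{j>j_0}\hat f_{ij}$, which is a finite sum. Let $\mathcal N_i$ be the set of functions obtained from all possible values of the draws in $\Omega$. It does not depend on $\pi$.

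**Counting.** There are at most $\binom{N+T}{T}\le e^{H(T,N)}$ multisets of size $T$ from $N$ objects, where

$$H(T,N)=T\log(1+N/T)+N\log(1+T/N).$$

This function is increasing in each argument and homogeneous of degree one. Hence $\log|\mathcal N_i|\le(k/d)\sum_jH(t_{ij},2^{jd})$.

For $j\ge0$, the bound $H(t,N)\le t(1+\log(1+N/t))$ gives $H(t_{ij},2^{jd})\le Cd\,q_{ij}t_{ij}$. For $j<0$, use $H(t,N)\le Ct^{4/7}N^{3/7}$ and $2^{jd}\le8^j$. Then $2^iH(t_{ij},2^{jd})$ is at most $Cd\,q_{ij}^7$ times the following entry:

| | $j\ge0$ | $j<0$ |
|---|---|---|
| $i\ge0$ | $2^{-i-2j}$ | $2^{-i/7+j/7}$ |
| $i<0$ | $2^{i/2-j/2}$ | $2^{5i/7+j}$ |

Every entry is at most $2^{-(|i|+|j|)/7}$. Summing over $i$ and $j$ proves (7).

**Accuracy when $\kappa<1$.** Fix $z$, $i$, $j$ and an integer $\nu\ge0$. Let $\rho=2^{i+\nu}\bar r$ and $a=2^{-j}h$. If $T_{ij}\ge1$, Hoeffding's inequality shows that $X=f_j-\hat f_{ij}$ satisfies the hypothesis of Proposition 1 with $\varrho(z',z'')=\min\{|z'-z''|,a\}$ and $\sigma=C/\sqrt{T_{ij}}$.

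On $\{z'\in\mathcal Z:|z'-z|\le\rho\}$ we have $b\le\min\{2\rho,a\}$ and $N(\epsilon)\le(1+2\rho/\epsilon)^m$. The entropy integral is therefore at most $C\min\{\rho,a\}\sqrt{m\log(e+\rho/a)}$. By (5), $\log(e+\rho/a)\le C\Lambda(q_{ij}+\nu)$. Taking $x^2=m(1+|j|+\nu)$ gives

$$\sup_{|z'-z|\le\rho}|X(z')-X(z)|\le C\min\{\rho,a\}\sqrt{\frac{m\Lambda(q_{ij}+\nu)}{T_{ij}}}=C\kappa\min\{\rho,a\}\sqrt{\frac{q_{ij}+\nu}{t_{ij}}}.\tag{9}$$

If $T_{ij}<1$, then (9) holds surely, since $f_j$ is 2-Lipschitz and bounded by $72a$. By a union bound, (9) holds for all $j$ and $\nu$ with probability at least $1-Ce^{-m}\ge1-C/n$. Moreover,

$$\min\{\rho,a\}=\frac{h\rho}{\bar r}\min\Big\{\frac{\bar r}h,\,2^{-(i+j+\nu)}\Big\}\le\frac{h\rho}{\bar r}\,2^{-\beta_i(i+j+\nu)},$$

where for $i<0$ we used $\bar r=h$ and $\min\{1,t\}\le t^{1/4}$. So the right side of (9) is at most $C(\kappa h/\bar r)\rho\,q_{ij}^{-2}$.

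Given $z'$, choose the least $\nu\ge0$ with $|z'-z|\le\rho$. Then $\rho\le2^i\bar r+2|z'-z|$, and summing over $j$ proves (8).

**Accuracy when $\kappa=1$.** If $\bar r=h$, then $s\ge1$ and we can take $\mathcal N_i=\{0\}$ instead.

Otherwise $i\ge0$. Replace $\hat f_{ij}$ by $0$ for $j>0$. This preserves (7), and these levels contribute a uniform error of at most $Ch$. For $j\le0$ and $T_{ij}\ge1$, the expected $\ell_1$ distance between the empirical and true weights of the functions $g_{j,\omega}$ is at most $\sqrt{2N_j/T_{ij}}$. Fix a realization that achieves this bound. Since $N_j\le k/d$,

$$\|f_j-\hat f_{ij}\|_\infty\le3\epsilon_j\sqrt{2N_j/T_{ij}}\le C2^ih\,q_{ij}^{-3}.$$

The same estimate holds when $T_{ij}<1$, because $N_j\ge1$. Summing gives $\|f_\pi-g\|_\infty\le C2^ih$, which implies (8). □

## C PROOFS IN SECTION 3.3

### C.1 PROOF OF THEOREM 1

*Proof.* We give one instance for each term and use the one with the larger bound. If $k<200d$, then $\Psi\le k^{1-1/d}/n\le200\sqrt{d/n}$, and the second instance suffices.

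**The term $\Psi$.** Assume $k\ge200d$ and set

$$M=\Big\lfloor\min\Big\{\frac{m\Lambda}4,\frac k{100d}\Big\}\Big\rfloor,\quad G=\Big\lfloor\frac k{100dM}\Big\rfloor,\quad K=GMd,\quad w=\frac h{128},\quad\rho=\frac{\bar r}{32}.$$

Then $M\ge2$, $1\le G\le2/\kappa^2$ and $k/200\le K\le k/100$.

Take $Y$ from Lemma 3 with $p=13M$. Add to it the point $y^*$ whose blocks all equal $y^{[M]}$, which leaves the convex hull $\mathcal C$ unchanged. For $b\in[Gd]$ and $i\in[M]$, define

$$\phi_{b,i}(y)=F_i(y_b)/(108\sqrt G).$$

On $\mathcal C$, each affine piece of $F_i(y_b)$ has absolute value at most $4+(4/M)\cdot26M\sqrt G\le108\sqrt G$. The other conditions of Lemma 1 hold because $h,\bar r\le1$ and

$$|Y|\le1300GM2^d+1\le64^dk=(2w)^{-d},\qquad K<n\le2^m,\qquad 2^{4M}\le2^{m\Lambda}=(\rho/(2w))^m.$$

Let $P$ give mass $1/n$ to each of the $K$ points $x_{b,i}$ and the rest to $x_0$. By (5), formula (6) applies to $P$. With $\sigma=w/(216\sqrt G)$ and $y=y_\pi$, Lemma 2 gives

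$$\mathcal E_P(\pi)=\frac\sigma n\Big(\sum_{b,i}F_i(y_b)-\frac K{2n}\Big).$$

This vanishes at a deterministic model with image $y^*$.

Let $n_{b,i}$ count the occurrences of $x_{b,i}$ in the sample, and let $\mathcal A$ be the event $\sum_{b,i}n_{b,i}\le k/2$. By Markov's inequality, $\Pr(\mathcal A)\ge49/50$. On $\mathcal A$, formula (6) also applies to $P_n$, so

$$\mathcal R_{P_n}(\pi)=\frac14+\frac r2+\frac\sigma n\sum_b\sum_in_{b,i}F_i(y_b).$$

Since $\mathcal C$ contains the cube, all blocks can attain their unconstrained minima simultaneously. Each block of a $\mu$-solution is therefore within $n\mu/\sigma$ of its minimum. As $\sigma/M\ge ch/k\ge cn^{-4/3}$, this gap is at most $1/(16nM)$ when $\mu\le cn^{-4}$ with $c$ small enough.

Let $U$ count the pairs $(b,i)$ for which $n_{b,i}=0$ but some other point of block $b$ is sampled. On $\mathcal A$, Lemma 2(c) shows that every $\mu$-solution has $\sum_{b,i}F_i(y_b)\ge U/4$. A given pair is counted with probability at least $(1-\frac1n)^n-(1-\frac2n)^n\ge\frac14-e^{-2}$. Hence

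$$\mathbb E[U\mathbf 1_{\mathcal A}]\ge\big(\tfrac14-e^{-2}-\tfrac1{50}\big)K\ge0.09K.$$

Using $\mathcal E_P\ge0$ outside $\mathcal A$ and $n\ge100$, we obtain

$$\mathbb E\min_{\Delta_\mu}\mathcal E_P\ge\frac{\sigma K}n\Big(\frac{0.09}4-\frac1{200}\Big)\ge c\,\frac{\kappa hk}n=c\Psi.$$

**The term $\sqrt{d/n}$.** This is the classical biased-coin argument. Apply Lemma 1 with $Y=\{\pm1\}^d$, $w=1/64$, $\rho=0$ and the $2d$ functions $\phi_{j,\pm}(y)=(1\mp y_j)/2$. Let $P(x_0)=\frac12$ and $P(x_{j,\pm})=(1\pm\beta)/(4d)$, where $\beta=\sqrt{d/n}/10$. Then

$$\mathcal E_P(\pi)=\frac{w\beta}{8d}\sum_j(1-y_j),$$

which vanishes at a deterministic model.

Let $n_{j,\pm}$ be the sample counts. If $P_n(x_0)\ge\frac14$ and $n_{j,-}>n_{j,+}$, then (6) forces $y_j\le0$ for every $\mu$-solution with $\mu\le w/(4n)$.

If the masses of $x_{j,+}$ and $x_{j,-}$ were equal, then by symmetry $n_{j,-}>n_{j,+}$ would have probability at least

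$$\tfrac12\Pr(n_{j,+}+n_{j,-}\text{ is odd})=\tfrac14\big(1-(1-1/d)^n\big)>0.158.$$

Restoring the bias gives a Kullback–Leibler divergence of at most $\beta^2/(2d)$ per draw. By Pinsker's inequality, the probability changes by at most $0.05$. Also $\Pr(P_n(x_0)<\frac14)\le e^{-n/8}<0.001$. So each coordinate is forced to be nonpositive with probability at least $0.1$, and $\mathbb E\min_{\Delta_\mu}\mathcal E_P\ge w\beta/80$. □

### C.2 PROOF OF THEOREM 2

We use the following duality (Blanchet & Murthy, 2019).

**Proposition 2.** *Let $\chi_{\pi,\lambda}(z)=\max_{z'}\{f_\pi(z')-\lambda|z'-z|\}$. For every distribution $P'$ on $\mathcal Z$,*

$$\mathcal R_{P'}(\pi)=\min_{\lambda\ge0}\{\lambda r+\mathbb E_{P'}\chi_{\pi,\lambda}\}.$$

Since $\chi_{\pi,\lambda}=f_\pi$ for $\lambda\ge1$, the minimum is attained in $[0,1]$.

*Proof of Theorem 2.* **Removing the linear part.** By compactness and the minimax theorem, (1) has a saddle point $(\pi^*,Q^*)$. Let $V$ be its value, and let $\lambda^*$ be an optimal multiplier for $\mathcal R_P(\pi^*)$. Let $\gamma$ be a coupling of $z\sim P$ and $z^*\sim Q^*$ with cost at most $r$. Extend the sample to $n$ independent pairs from $\gamma$, with empirical distribution $\gamma_n$. We write $\gamma F$ for $\int F\,d\gamma$.

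For $\lambda\in[0,1]$, $t\ge0$ and continuous $f$, define the following functions of $(z,z^*)$:

$$A_{\pi,\lambda}=f_\pi(z^*)+\lambda(r-|z-z^*|),$$

$$D^t_{f,\lambda}=\max_{z'}\Big\{f(z')-f(z^*)-\lambda\big(|z'-z|-|z^*-z|\big)-t|z'-z^*|\Big\}.$$

Abbreviate $A=A_{\pi,\lambda}$ and $D^t=D^t_{f_\pi,\lambda}$. Then $0\le D^t\le3$ and $\lambda r+\chi_{\pi,\lambda}=A+D^0$. The saddle property gives $\gamma A\ge V$.

Apply Proposition 2 with multiplier $\lambda+t$ and use $|z'-z|\ge|z'-z^*|-|z-z^*|$. This gives

$$\mathcal E_P(\pi)\le(\gamma A-V)+\gamma D^t+2tr.\tag{10}$$

Let

$$\Xi=\sup_{\pi,\ \lambda\in[0,1]}|(\gamma-\gamma_n)A_{\pi,\lambda}|+|(P_n-P)\chi_{\pi^*,\lambda^*}|.$$

Since $A_{\pi,\lambda}$ is affine in $(\pi,\lambda)$, the supremum may be restricted to deterministic models and $\lambda\in\{0,1\}$. Proposition 1 on $\Omega$, with $\sigma=C/\sqrt n$, then gives $\mathbb E\Xi\le C\sqrt{d/n}$.

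Now take $\pi\in\Delta_\mu$, and let $\lambda\in[0,1]$ be optimal for $\mathcal R_{P_n}(\pi)$. We have

$$\gamma_nA+\gamma_nD^0=\mathcal R_{P_n}(\pi)\le\mu+\lambda^*r+P_n\chi_{\pi^*,\lambda^*},$$

and therefore

$$(\gamma A-V)+\gamma_nD^0\le\mu+\Xi.\tag{11}$$

**Comparing level sets.** Take $s$, $i_0$ and $\mathcal N_i$ from Lemma 4. By (4) and (5), $sr=C_1\Psi$ and $s\ge n^{-1/2-1/d}\ge1/n$. Put $u_i=2^is\bar r$ and $I=\{i\ge i_0:u_i<1\}$. Then $u_{i_0}\le sr$ and $\sum_{i\in I}u_i\le2$.

Let $\mathcal B_i$ be the family of sets $\{D^{2s}_{g,\lambda'}>2u_i\}$ with $g\in\mathcal N_i$ and $\lambda'\in\{0,\frac1n,\dots,1\}$. This family does not depend on the sample. Define

$$\xi_i=\max_{B\in\mathcal B_i}\big(\gamma(B)-2\gamma_n(B)\big)_+.$$

For a set $B$ of probability $p$,

$$\mathbb E\,e^{\frac n2(\gamma(B)-2\gamma_n(B))}=e^{np/2}\big(1-p(1-e^{-1})\big)^n\le1.$$

By Jensen's inequality, $\mathbb E\xi_i\le\frac2n\log(1+(n+1)|\mathcal N_i|)$. Combining this with (7) and (5) gives

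$$\mathbb E\sum_{i\in I}u_i\xi_i\le\frac Cn(s\bar rk+\log n)=C\Big(sr+\frac{\log n}n\Big).\tag{12}$$

Fix the sample and $(\pi,\lambda)$. Choose a grid point $\lambda'$ with $|\lambda-\lambda'|\le s$, and let $g$ be the random function from Lemma 4. For each fixed $(z,z^*)$, inequality (8) with base point $z^*$ shows that, with probability at least $1-C/n$ over $g$,

$$D^{4s}-u_i\le D^{2s}_{g,\lambda'}\le D^0+u_i.$$

Consequently, for every $(z,z^*)$,

$$\mathbf 1\{D^{4s}>3u_i\}-\frac Cn\le\Pr_g\big(D^{2s}_{g,\lambda'}>2u_i\big)\le\mathbf 1\{D^0>u_i\}+\frac Cn.$$

Integrate the first inequality against $\gamma$ and the second against $\gamma_n$. The definition of $\xi_i$ then yields

$$\gamma(D^{4s}>3u_i)\le2\gamma_n(D^0>u_i)+\xi_i+C/n.$$

**Summing over levels.** Since the $u_i$ are dyadic, every $D\in[0,3]$ satisfies

$$D\le3u_{i_0}+3\sum_{i\in I}u_i\mathbf 1\{D>3u_i\},\qquad\sum_{i\in I}u_i\mathbf 1\{D>u_i\}\le2D.$$

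Hence $\gamma D^{4s}\le3sr+12\gamma_nD^0+3\sum_{i\in I}u_i\xi_i+C/n$. Insert this into (10) with $t=4s$, and use (11) together with $\gamma A\ge V$:

$$\mathcal E_P(\pi)\le12\mu+11sr+\frac Cn+\Big(12\Xi+3\sum_{i\in I}u_i\xi_i\Big).$$

The random variable in parentheses does not depend on $\pi$ or $\mu$. By (12) and the bound on $\mathbb E\Xi$, its mean is at most $C(\sqrt{d/n}+\Psi)$. Replacing one sampled pair changes it by at most $C/n$, so McDiarmid's inequality completes the proof. □

### C.3 PROOF OF COROLLARY 1

*Proof.* Take $\mu=0$ in Theorems 1 and 2, and integrate the tail bound of the latter. If $m\ge n$, then $\kappa=1$, which gives the second formula.

If $d\ge\log_2n$, then $n^{-1/d}\ge\frac12>r$, so $\Lambda=1$ and $\Psi=r\kappa$. When $nr\ge1$ we have $nr\le k\le4nr$, so $\Psi$ is within a factor $2$ of $\min\{r,\sqrt{rmd/n}\}$. When $nr<1$, both quantities are at most $\sqrt{d/n}$. □
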